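# The cost of equal norms in phase retrieval for vector bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tangent bundle of the Möbius strip has an equi-norm Parseval frame of four sections, and a Parseval frame of four sections which does phase retrieval, but a frame with both properties needs five. We study how large this loss can be for a real rank $n$ vector bundle over a compact manifold which has frames of both kinds with $m$ sections. For $n\le 3$ the loss is at most two sections. For every fixed $n\ge4$ we construct bundles for which it grows linearly in $m$. In rank four the worst case is $5m/4+O(1)$ sections. For $n\geq 9$ and $m\ge 3n^2$, our examples need at least $(\varphi-2/n)m-4n^2$ sections, where $\varphi$ is the golden ratio, while $(2-3/n)m+2$ is always an upper bound. The dimension of the base in these examples grows with $m$.**

***Index Terms*—Frame theory, moving Parseval frames, equi-norm frames, phase retrieval, Borsuk–Ulam theorem.**

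## I. Introduction

Vectors $(f_j)_{j=1}^k$ in an $n$-dimensional real Hilbert space $H$ form a **Parseval frame** if $\sum_j\langle v,f_j\rangle^2=\|v\|^2$ for every $v\in H$. The frame is **equi-norm** if its vectors have a common length, which must be $\sqrt{n/k}$. Such a frame cannot concentrate on a subspace $U$. Indeed, the orthogonal projection $P_U$ satisfies $\sum_j\|P_Uf_j\|^2=\dim U$, and so

$$\#\{j: f_j\in U\}\le \frac kn\dim U. \tag{1}$$

A frame **does phase retrieval** if the numbers $|\langle v,f_j\rangle|$ determine each $v$ up to sign. By [2], this is equivalent to the *complement property*: whenever the frame is split into two parts, one part spans $H$. This property survives applying an invertible operator and multiplying the vectors by nonzero scalars.

Now let $E\to M$ be a vector bundle. Throughout, bundles are real and carry a continuous inner product, and sections are continuous. Sections $(f_j)_{j=1}^k$ form a **moving Parseval frame** if their values form a Parseval frame in each fiber $E_x$. Equal norms and phase retrieval are likewise required in each fiber. We write $\operatorname{epr}(E)$ for the least number of sections in a moving equi-norm Parseval frame which does phase retrieval.

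The existence of moving Parseval frames is studied in [4], [9], and the equi-norm case in [3], [8], [9]. In particular, it is shown in [3] that an orientable rank $n$ bundle over a closed orientable $n$-manifold, $n>2$, has equi-norm Parseval frames of all sizes $k\ge 2n+2$ exactly when its Euler class vanishes.

Phase retrieval for vector bundles was introduced by Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony [7], who ask which sizes are possible with and without equal norms. They show that the two requirements can conflict. For the tangent bundle of the Möbius strip each can be met with four sections, but $\operatorname{epr}=5$. We know of no earlier example with a larger loss. Our main result is that the loss can be a fixed proportion of the frame.

**Theorem 1.** *Let $\varphi=(1+\sqrt5)/2$, and put*

$$c_4=\tfrac54,\qquad c_5=\tfrac65,\qquad c_6=c_7=c_8=\tfrac43,\qquad c_n=\varphi-\tfrac2n\ \ (n\ge9).$$

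*For all $n\ge4$ and $m\ge3n^2$ there is a rank $n$ vector bundle $E$ over a closed connected smooth manifold of dimension less than $2nm$ such that*

1. *$E$ has a moving equi-norm Parseval frame of $m$ sections,*
2. *$E$ has a moving Parseval frame of $m$ sections which does phase retrieval,*
3. *$\operatorname{epr}(E)\ge c_nm-4n^2$.*

The next theorem limits how far any such example can go.

**Theorem 2.** *Let $E$ be a vector bundle of rank $n\ge2$ over a compact manifold, and suppose $E$ has a moving equi-norm Parseval frame of $m$ sections. Then $E$ has a moving equi-norm Parseval frame of $k$ sections which does phase retrieval whenever*

$$k\ge\max\Big\{m+1,\ \Big\lfloor \frac{(n-1)m}{n}\Big\rfloor+\Big\lfloor \frac{(n-2)m}{n}\Big\rfloor+2\Big\}.$$

Thus the loss is at most one section in rank two, where the Möbius example is optimal, and at most two sections in rank three. In rank one every frame does phase retrieval. Rank four is therefore the first in which the loss is unbounded, and there the two theorems match.

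**Corollary 1.** *Let $m\ge48$. Among rank four bundles over compact manifolds which satisfy conditions 1 and 2 of Theorem 1, the largest value of $\operatorname{epr}(E)$ lies between $5m/4-64$ and $5m/4+2$.*

For $n\ge5$ our results place the optimal factor between $c_n$ and $2-3/n$, but do not determine it.

## II. Constructing frames for vector bundles

We first recall how to make a frame equi-norm. Suppose that $f_1,\dots,f_k\in\mathbb R^n$ are nonzero, that $n\geq 2$, and that

$$\#\{j:f_j\in U\}<\frac kn\dim U\quad\text{whenever } 0<\dim U<n. \tag{2}$$

By [10] (see also [1]), there is exactly one positive definite matrix $P$ of determinant one such that

$$\frac nk\sum_{j=1}^k\frac{f_jf_j^*}{\langle Pf_j,f_j\rangle}=P^{-1}. \tag{3}$$

We need the following continuous form of this fact. A closely related deformation retraction is constructed in [3].

**Lemma 1.** *Let $(f_j)_{j=1}^k$ be nowhere zero sections of a bundle of rank $n\geq 2$ which satisfy (2) in every fiber. Then there is a bundle automorphism $R$ such that the sections $\sqrt{n/k}\,Rf_j/\|Rf_j\|$ form a moving Parseval frame.*

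*Proof.* In each fiber take $R=P^{1/2}$. By (3), it remains only to show that $P$ depends continuously on the vectors.

Equation (3) says that $P$ is a critical point of $\sum_j\log\langle Pf_j,f_j\rangle$ on the positive definite matrices of determinant one. Let $Y\ne0$ be symmetric with trace zero, and put $u_j=Rf_j/\|Rf_j\|$. The second derivative of this function along $s\mapsto Re^{sY}R$ at $s=0$ is

$$\sum_j\big(\|Yu_j\|^2-\langle Yu_j,u_j\rangle^2\big).$$

If this were zero, every $u_j$ would lie in an eigenspace of $Y$. The eigenspaces are proper and their dimensions add up to $n$, so (2) would give $k<k$. Hence the critical point is nondegenerate. Continuity follows from the implicit function theorem and uniqueness. □

The frames we construct come from sections whose spans grow at a controlled rate.

**Definition 1.** *Let $1\le d_1\le\dots\le d_n$ be integers. A sequence of sections $(s_l)$ of a rank $n$ bundle has **type** $(d_1,\dots,d_n)$ if $\dim\operatorname{span}(s_l(x))_{l\le d_r}\ge r$ for every point $x$ and every $1\le r\le n$.*

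**Proposition 1.** *Let $E$ be a bundle of rank $n\ge2$ over a compact manifold, possibly with boundary, which has a sequence of type $(d_1,\dots,d_n)$. Consider the following conditions on an integer $k$.*

- *(N) $d_1=1$, and $d_{r+1}-1<rk/n$ for $1\le r<n$.*
- *(P) $k\ge d_n+d_{n-1}$.*

*If either holds, then $E$ has a moving Parseval frame of $k$ sections. It can be chosen to be equi-norm under (N), to do phase retrieval under (P), and to have both properties under both conditions.*

*Proof.* Put $d=d_n$ and $d'=d_{n-1}$. Either condition gives $k\ge d$. For $j\le d$ we regard $\mathbb R^j$ as the span of the first $j$ unit vectors $e_1,\dots,e_j$ of $\mathbb R^d$. Choose $w_1,\dots,w_k\in\mathbb R^d$ with the following properties.

- (G1) For $1\le j\le d$, no nonzero vector in $\mathbb R^j$ is orthogonal to $j$ of the vectors $w_i$.
- (G2) Let $I,J$ be disjoint sets of indices with $|I|+|J|=d+d'$ and $d'\le|I|\le d$. If $u\perp (w_i)_{i\in I}$, $v\perp(w_i)_{i\in J}$, and $u-v\in\mathbb R^{d'}$, then $u=v=0$.

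These properties ask that finitely many determinants be nonzero, so a generic choice works if none of the determinants vanishes identically. This is clear for (G1). In (G2) we have $d+d'$ equations on a space of pairs $(u,v)$ of dimension $d+d'$. The system has only the zero solution when the vectors indexed by $I$ are $e_1,\dots,e_{|I|}$ and those indexed by $J$ are $e_1,\dots,e_{d'},e_{|I|+1},\dots,e_d$.

Consider the Schubert variety

$$\mathcal S=\{V\subseteq\mathbb R^d:\ \dim V=n,\ \dim(V\cap\mathbb R^{d_r})\ge r\text{ for all }r\}.$$

We claim that for $V\in\mathcal S$ the vectors $(P_Vw_j)_{j=1}^k$ satisfy the following.

- (a) For $0\le r<n$, each $r$-dimensional subspace of $V$ contains fewer than $d_{r+1}$ of them.
- (b) If (P) holds, they have the complement property.

For (a), let $U\subseteq V$ have dimension $r$. Some nonzero $u\in V\cap\mathbb R^{d_{r+1}}$ is orthogonal to $U$. Then $u\perp w_j$ whenever $P_Vw_j\in U$, and (G1) applies.

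If (b) fails, there are nonzero $u,v\in V$ and a partition $I\cup J$ of $\{1,\dots,d+d'\}$ with $u\perp(w_i)_{i\in I}$ and $v\perp(w_i)_{i\in J}$. By (G1) we have $|I|,|J|<d$, and hence $|I|,|J|>d'$. By (G1) again, $u,v\notin\mathbb R^{d'}$. As $V\cap\mathbb R^{d'}$ has codimension at most one in $V$, we may rescale $v$ so that $u-v\in\mathbb R^{d'}$. This contradicts (G2) and proves the claim.

Properties (a) and (b) are expressed by lower bounds on the ranks of subfamilies. They therefore hold for all $V$ in an open neighborhood $\mathcal O$ of $\mathcal S$ in the Grassmannian. We reach this neighborhood by the standard device of rescaling coordinates. For $0<\varepsilon<1$ define injective maps

$$T_{\varepsilon,x}:E_x\to\mathbb R^d,\qquad T_{\varepsilon,x}u=\big(\varepsilon^l\langle u,s_l(x)\rangle\big)_{l=1}^d.$$

For some $\varepsilon$, all their ranges lie in $\mathcal O$. If not, compactness gives $\varepsilon_\nu\to0$ and $x_\nu\to x$ such that the ranges of $T_\nu=T_{\varepsilon_\nu,x_\nu}$ converge to some $V\notin\mathcal O$. Fix $r$, choose $r$ of the sections $s_1,\dots,s_{d_r}$ which are independent at $x$, and let $U_\nu$ be their span at $x_\nu$. There is $\delta>0$ such that for large $\nu$ and all unit vectors $u\in U_\nu$,

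$$\|T_\nu u\|\ge\delta\varepsilon_\nu^{d_r},\qquad \operatorname{dist}(T_\nu u,\mathbb R^{d_r})\le\delta^{-1}\varepsilon_\nu^{d_r+1}.$$

Hence every limit point of the $r$-dimensional spaces $T_\nu U_\nu$ lies in $V\cap\mathbb R^{d_r}$. This gives $V\in\mathcal S$, a contradiction.

Fix such an $\varepsilon$ and put $f_j(x)=T_{\varepsilon,x}^*w_j$. If $V$ is the range of $T_{\varepsilon,x}$, then $T_{\varepsilon,x}^*$ maps $V$ isomorphically onto $E_x$ and sends $P_Vw_j$ to $f_j(x)$. So the sections $f_j$ satisfy (a) and (b) in every fiber, and they span because $k\ge d$.

Under (N), property (a) shows that they are nowhere zero and satisfy (2), and we apply Lemma 1. Otherwise we apply the inverse square root of the frame operator $\sum_j f_jf_j^*$. Both operations preserve the complement property. □

*Proof of Theorem 2.* By (1), the given frame has type $(d_1,\dots,d_n)$ with $d_{r+1}=\lfloor rm/n\rfloor+1$ for $0\le r<n$. The two lower bounds on $k$ give (N) and (P), respectively. □

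## III. An obstruction to equi-norm phase retrieval

We now build a bundle with two sequences of sections, one satisfying (N) and the other satisfying (P) for $k=m$. Fix $n\ge4$, $m\ge3n^2$, and a real number $h$ with $n/2\le h\le n-2$. Put

$$N=n-2,\quad g=n-h,\quad \rho=m/n,\quad a=\lfloor\rho h\rfloor-1,\quad b=\lfloor\rho g\rfloor-1 .$$

Then $\rho\ge3n$ and $\mathbb R^b\subseteq\mathbb R^a\subseteq\mathbb R^m$. Let $D_0=a$ and $D_1=\dots=D_N=m+b$, and let

$$X=\prod_{i=0}^N\mathbb{RP}^{D_i-1}.$$

A point of $X$ is given by unit vectors $A_0\in\mathbb R^a$ and $(A_i,B_i)\in\mathbb R^m\oplus\mathbb R^b$ for $1\le i\le N$, each taken up to sign. We set $B_0=A_0$ and view every $A_i$ and $B_i$ as a vector in $\mathbb R^m$.

Let $L_i$ be the tautological line bundle of the $i$th factor. Its sections are the functions on the product of spheres which are odd in the $i$th variable and even in the others. In particular, the coordinates $A_{i,l}$ and $B_{i,l}$ are sections of $L_i$. We consider the rank $n$ bundle

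$$E_X=\mathbb R\oplus L_0\oplus\dots\oplus L_N,$$

where the sum is orthogonal.

Write $\operatorname{len}(v)$ for the position of the last nonzero coordinate of $v$. Let $K\subseteq X$ be the compact set defined by the following conditions.

- (K1) $1/3\le\|A_i\|^2\le2/3$ for $1\le i\le N$.
- (K2) $\langle A_i,A_j\rangle=\langle B_i,B_j\rangle=0$ for $0\le i<j\le N$.
- (K3) For $1\le r<n$, at least $r$ of the numbers $\operatorname{len}(A_0),\dots,\operatorname{len}(A_N)$ are less than $\rho r$.

**Lemma 2.** *There is a compact connected smooth submanifold with boundary $M_0\subseteq X$, containing $K$, over which $E_X$ satisfies conditions 1 and 2 of Theorem 1.*

*Proof.* Let $s_1=s_1'$ be the unit section of the trivial summand. For $1\le l\le m$ let

$$s_{l+1}=(0,A_{0,l},\dots,A_{N,l}),\qquad s'_{l+1}=(0,B_{0,l},\dots,B_{N,l}).$$

On $K$ the vectors $A_0,\dots,A_N$ are independent. Hence $s_1,\dots,s_{l+1}$ span a space of dimension at least $1+\#\{i:\operatorname{len}(A_i)\le l\}$. The same holds for $(s'_l)$ and the vectors $B_i$. Over $K$, the two sequences therefore have the respective types

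$$\big(1,\lceil\rho\rceil,\lceil2\rho\rceil,\dots,\lceil(n-1)\rho\rceil\big)\quad\text{and}\quad(b+1,\dots,b+1,a+1).$$

For $k=m$ the first type satisfies (N). The second satisfies (P), since $a+b+2\le m$.

The set $\Omega\supseteq K$ on which both sequences have these types is open. It contains every point where the matrices $(A_{i,l})_{l\le2n}$ and $(B_{i,l})_{l\le2n}$ both have rank $n-1$. The remaining points form an algebraic set of codimension at least two, so $\Omega$ is connected. Choose a compact connected smooth submanifold with boundary $M_0$ with $K\subseteq M_0\subseteq\Omega$, and apply Proposition 1 to each sequence. □

For the lower bound we use the Borsuk–Ulam theorem for products of spheres, in its cohomological form [6]. As in [5], orthogonality is imposed by additional equations. Each $L_i$ allows us a fixed number of equations. We must spend some on $A_i$ and $B_i$ to force the solution into $K$, and the rest can be spent on the frame. The main idea is to let this allocation vary from point to point, according to the following data.

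**Definition 2.** *Let $c>1$. A **$c$-schedule** consists of continuous functions $p_1,\dots,p_N,q_1,\dots,q_N,\mu_0$ of $t\in[0,1]^N$ with $p_i\ge0$, $0\le q_i\le g$, and $0\le\mu_0\le h$. With $\mu_i=p_i+q_i$ for $i\geq 1$, we require the following at every $t$.*

- *(S1) For $1\le i\le N$ we have $\mu_i\ge1$. If $t_i=0$ then $q_i=0$, and if $t_i=1$ then $p_i=0$.*
- *(S2) For $1\le r<n$, at least $r$ of the numbers $h,p_1,\dots,p_N$ are at most $r$.*
- *(S3) At least one of the following holds:*
  - *(a) for some $1\le j<n$, at least $j$ of the numbers $\mu_0,\dots,\mu_N$ are at least $c(n-j)$;*
  - *(b) $\mu_i+h-\mu_0\ge cn$ for some $i\ge1$.*

Alternative (a) will be tested against (1), and alternative (b) against the complement property.

**Proposition 2.** *Suppose that a $c$-schedule exists. If $(f_l)_{l=1}^k$ is a moving equi-norm Parseval frame for $E_X$ over $K$ which does phase retrieval, then $k\ge cm-4n^2$.*

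*Proof.* Let $F_{i,l}$ be the $L_i$-component of $f_l$, extended from $K$ to a continuous section of $L_i$ over $X$. Write $y_+=\max(y,0)$ and $\chi(y)=\min(y_+,1)$. We view the schedule as a collection of functions on $X$ by setting

$$t_i=\chi(3\|A_i\|^2-1).$$

Put $\ell_i=D_i-2n$ for $0\le i\le N$.

We attach continuous weights to certain sections of each $L_i$. For $i\ge1$ they are as follows.

| Section | Weight | Bound on the number of positive weights |
|---|---|---|
| $A_{i,l}$, $\ 1\le l\le m$ | $(l+1-\rho p_i)_+$ | $m-\rho p_i+2$ |
| $B_{i,l}$, $\ 1\le l\le b$ | $(l+1-\rho q_i)_+$ | $b-\rho q_i+2$ |
| $F_{i,l}$, $\ 1\le l\le k$ | $(\rho\mu_i-3n-l)_+$ | $\rho\mu_i-3n$ |

The three bounds use $p_i\le n-1$, $q_i\le g$, and $\rho\mu_i\ge3n$, respectively. They add up to $m+b+4-3n\le\ell_i$.

For $i=0$ we use only the sections $F_{0,l}$, with weights

$$(\rho\mu_0-3n-l)_++\big(\rho(h-\mu_0)-3n-(k+1-l)\big)_+ .$$

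The number of these which are positive is at most

$$(\rho\mu_0-3n)_++(\rho(h-\mu_0)-3n)_+\le\rho h-3n\le\ell_0.$$

Fix $i$. Let $\xi$ run over the listed sections of $L_i$, and let $\omega_\xi$ be the weight of $\xi$. Choose constant vectors $y_\xi\in\mathbb R^{\ell_i}$ such that any $\ell_i$ or fewer of them are independent, and define a section of $L_i^{\oplus\ell_i}$ by

$$G_i=\sum_\xi\omega_\xi\,\xi\otimes y_\xi .$$

At each point at most $\ell_i$ weights are positive. Thus, at a zero of $G_i$, every listed section of positive weight vanishes.

The sections $G_i$ and the inner products in (K2) together form a section of

$$\bigoplus_{i=0}^NL_i^{\oplus\ell_i}\ \oplus\bigoplus_{0\le i<j\le N}(L_i\otimes L_j)^{\oplus2}.$$

The top Stiefel–Whitney class of this bundle is

$$\prod_iz_i^{\ell_i}\prod_{i<j}(z_i+z_j)^2\ \in\ H^*(X;\mathbb F_2)=\mathbb F_2[z_0,\dots,z_N]/(z_0^{D_0},\dots,z_N^{D_N}).$$

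This polynomial is nonzero and has degree $\ell_i+2N<D_i$ in $z_i$. Hence the class is nonzero, and the section vanishes at some $x\in X$.

We check that $x\in K$. Condition (K2) holds by construction. Let $i\ge1$. If $\|A_i\|^2\le1/3$, then $t_i=0$ and $q_i=0$. Every coordinate of $B_i$ then has positive weight, so $B_i=0$, contradicting $\|A_i\|^2+\|B_i\|^2=1$. If $\|A_i\|^2\ge2/3$, then $t_i=1$ and $p_i=0$, which gives the contradiction $A_i=0$. This proves (K1). Finally, the weights force $\operatorname{len}(A_i)<\rho p_i$ for $i\geq 1$, and we have $\operatorname{len}(A_0)\le a<\rho h$. So (S2) gives (K3).

Therefore the $F_{i,l}(x)$ are the components of the frame at $x$. For $0\le i\le N$ and $1\le l\le k$ we obtain

$$f_l(x)\perp L_i\quad\text{if } l<\rho\mu_i-3n, \tag{4}$$

$$f_l(x)\perp L_0\quad\text{if } k+1-l<\rho(h-\mu_0)-3n. \tag{5}$$

Suppose that (S3a) holds at $x$. By (4), all $f_l(x)$ with $l<\rho c(n-j)-3n$ lie in one subspace of dimension $n-j$. By (1), this subspace contains at most $(n-j)k/n<k$ frame vectors. Hence

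$$\rho c(n-j)-3n-1\le\frac{(n-j)k}{n},$$

and so $k\ge cm-n(3n+1)\ge cm-4n^2$.

Suppose instead that (S3b) holds at $x$ for the index $i$. By the complement property, some $l$ satisfies neither the inequality in (4) for this $i$ nor the inequality in (5). Adding the two reversed inequalities gives

$$k+1\ge\rho(\mu_i+h-\mu_0)-6n\ge cm-6n,$$

which again implies the result. □

## IV. Schedules and the lower bound

It remains to construct schedules. We continue to write $\chi(y)=\min(y_+,1)$, and we begin with the rank in which the result is sharp.

**Lemma 3.** *For $n=4$ and $h=2$ there is a $5/4$-schedule.*

*Proof.* Here $N=g=2$. Let $\tau=4\max(t_1,t_2)$ and $v_i=4t_i/\max(\tau,1)$. Then $0\le v_i\le1$, and $\max(v_1,v_2)=1$ when $\tau\ge1$. Define

$$\begin{aligned}
q_i&=2v_i, & p_1&=3-2v_1-\chi(\tau-3),\\
\mu_0&=2\chi(\tau-2),\qquad & p_2&=1+(2-2v_2)\chi(\tau-1)-\chi(\tau-3).
\end{aligned}$$

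We have $0\le p_i\le3$ and $\mu_1,\mu_2\ge1$. If $t_i=0$ then $q_i=0$. If $t_i=1$ then $\tau=4$ and $v_i=1$, so $p_i=0$. This proves (S1).

For (S2) we need only $\min(p_1,p_2)\le1$. This holds because $p_2=1$ when $\tau\le1$, and $p_i\le1$ whenever $v_i=1$.

For (S3) there are three cases.

- If $\tau\le2$, then $\mu_1=3$ and $\mu_0=0$, so (b) holds.
- If $2\le\tau\le3$, then $\mu_1=\mu_2=3\ge5/2$, so (a) holds with $j=2$.
- If $\tau\ge3$, then $\mu_0,\mu_1,\mu_2\ge2\ge5/4$, so (a) holds with $j=3$. □

In higher rank we can take $\mu_0=0$.

**Lemma 4.** *Let $n\ge5$, $n/2\le h\le n-2$, $g=n-h$, and $c>1$. A $c$-schedule exists provided that*

$$n-1+h\ge cn, \tag{6}$$

$$g+y\ge c(y+2)\quad\text{for all integers } 0\le y<(c-1)n. \tag{7}$$

*Proof.* Let $\alpha_1>\dots>\alpha_N$ be the elements of $\{1,\dots,n-1\}\setminus\{\lceil h\rceil\}$. Then $\alpha_1=n-1$ and $\alpha_j\ge n-1-j\ge1$. Put

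$$\psi_i=\chi(2t_i-1),\qquad\sigma_i=(1-\psi_i)\prod_{l<i}\psi_l,$$

and let $\sigma_{(j)}$ be the $j$th largest of $\sigma_1,\dots,\sigma_N$. Define

$$\lambda=\max\Big\{n^{-2},\ \max_j\frac{\sigma_{(j)}}{\alpha_j}\Big\},\qquad p_i=\max\Big\{1-\psi_i,\ \frac{\sigma_i}{\lambda}\Big\},\qquad q_i=g\chi(2t_i),\qquad\mu_0=0.$$

These functions are continuous and satisfy the boundary conditions in (S1). Moreover $p_i\ge1$ when $t_i\le1/2$, and $q_i=g\ge2$ when $t_i\ge1/2$. This proves (S1).

The $j$th largest $p_i$ is at most $\alpha_j$. So the numbers $h,p_1,\dots,p_N$ are bounded by distinct elements of $\{1,\dots,n-1\}$, which gives (S2).

We turn to (S3). If every $\psi_i$ is positive, then $\mu_i\ge g\ge2c$ for all $i\geq 1$, by (7) with $y=0$. Thus (a) holds with $j=N$.

Otherwise, let $i^*$ be the first index with $\psi_{i^*}=0$. Then $q_i=g$ for $i<i^*$, $\sigma_i=0$ for $i>i^*$, and $\sum_i\sigma_i=1$. In particular $\sigma_{(1)}/\alpha_1>n^{-2}$, so $\lambda=\sigma_{(j)}/\alpha_j$ for some $j$. Hence there are $j$ indices $i\le i^*$ with $p_i\ge\alpha_j$.

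If $j=1$, then (b) follows from (6). If $j\ge2$, put $y=n-1-j$. At least $j-1$ of these indices are smaller than $i^*$, and they satisfy $\mu_i\ge g+y$. When $y\ge(c-1)n$, this gives $\mu_i+h\ge n+y\ge cn$, which is (b). When $y<(c-1)n$, condition (7) gives $\mu_i\ge c(n-(j-1))$, which is (a) with $j-1$ in place of $j$. □

*Proof of Theorem 1.* We first choose $h$ so that a $c_n$-schedule exists. For $n=4$ we use Lemma 3.

For $5\le n\le8$ take $h=g=n/2$. If $n=5$ and $c=6/5$, then (6) reads $13/2\ge6$, and (7) involves only $y=0$ and reads $5/2\ge12/5$. If $6\le n\le8$ and $c=4/3$, then (6) is equivalent to $n\ge6$, and (7) reads $n/2\ge(y+8)/3$. The latter holds because $y\le1$ for $n=6$ and $y\le2$ for $n=7,8$.

For $n\ge9$ take $c=\varphi-2/n$ and $h=(c-1)n+1=(\varphi-1)n-1$. Then $n/2\le h\le n-2$, and (6) is an equality. For (7) it is enough that $g\ge(c-1)^2n+2c$, that is,

$$(1+c-c^2)n\ge2c+1.$$

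The left side equals $2\sqrt5-4/n$ and the right side equals $2+\sqrt5-4/n$, so this holds.

Now take $M_0$ from Lemma 2. Let $M$ be its double, which is a closed connected smooth manifold with $\dim M\le\dim X<2nm$. (If $M_0$ has no boundary, take $M=M_0$.) Let $E$ be the pullback of $E_X$ under the folding map $M\to M_0$. The two frames of Lemma 2 pull back to $E$, which proves conditions 1 and 2. Any moving frame for $E$ restricts to one for $E_X$ over $K$, so Proposition 2 proves condition 3. □

## References

[1] C. Auderset, C. Mazza, and E. A. Ruh, "Angular Gaussian and Cauchy estimation", J. Multivariate Anal., **93** (2005), 180–197.

[2] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase", Appl. Comput. Harmon. Anal., **20** (2006), 345–356.

[3] S. A. Ballas, F. Karabatman, T. Needham, and C. Shonkwiler, "The equal-norm Grassmannian: topology and applications to frame fields", arXiv:2610.38669 (2026).

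[4] S. A. Ballas, T. Needham, and C. Shonkwiler, "On the existence of Parseval frames for vector bundles", arXiv:2312.13488 (2023).

[5] Y. H. Chan, S. Chen, F. Frick, and J. T. Hull, "Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited", arXiv:1902.00935 (2019).

[6] E. Fadell and S. Husseini, "An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems", Ergodic Theory Dynam. Systems, **8\*** (1988), 73–85.

[7] K. Favazza, O. Frank, D. Freeman, D. Ghoreishi, B. King, and N. L. Randrianarivony, "Frames and phase retrieval for vector bundles", Proc. SampTA (2025), doi:10.1109/SampTA64769.2025.11133513.

[8] D. Freeman, R. Hotovy, and E. Martin, "Moving finite unit norm tight frames for $S^n$", Illinois J. Math., **58** (2014), 311–322.

[9] D. Freeman, D. Poore, A. R. Wei, and M. Wyse, "Moving Parseval frames for vector bundles", Houston J. Math., **40** (2014), 817–832.

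[10] J. T. Kent and D. E. Tyler, "Maximum likelihood estimation for the wrapped Cauchy distribution", J. Appl. Statist., **15** (1988), 247–254.
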